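# Pathwise approximation and Chung's law for Vasicek model driven by a general Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a Vasicek model driven by a general Gaussian noise of index $\beta\in(1/2,1)$ must be to the fractional Vasicek model. The two can be coupled so that their difference is locally Hölder continuous of every order below $\max(\beta,3/2-\beta)$, and this exponent is optimal. The small ball constant is the same for all such noises if and only if $\beta\le3/4$. For $\beta>3/4$ we find all possible small ball exponents. As a consequence, under a decay condition met by the standard examples, the moment estimator of the long-run mean obeys Chung's law of the iterated logarithm with a universal constant when $\beta<3/4$. When $\beta>3/4$, the power of the iterated logarithm can be any number in $[\beta,\beta/(4-4\beta)]$.

## 1 Introduction

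Consider the Vasicek model
$$dX_t=k(\mu-X_t)\,dt+dG_t,\qquad X_0=0,\tag{1.1}$$
where $k>0$, $\mu\in\mathbb R$, and $G$ is a continuous centered Gaussian process.

Vasicek (1977) used Brownian noise to model interest rates, and Xiao and Yu (2019) studied drift estimation under fractional Brownian noise. Pei (2020) treated the following class of noises, introduced by Chen and Zhou (2021). For Berry–Esseen bounds, see Chen and Cheng (2022) and, in the fractional case, Douissi (2026).

**Assumption 1.1.** There are $\beta\in(\frac12,1)$, $C_\beta>0$, $C'_\beta\ge0$ and a symmetric measurable function $\Psi$ such that
$$E[G_tG_s]=\int_0^t\!\!\int_0^s\big(C_\beta|u-v|^{2\beta-2}+\Psi(u,v)\big)\,du\,dv,\qquad|\Psi(u,v)|\le C'_\beta(uv)^{\beta-1}.$$

We write $B$ for the noise with $\Psi=0$, a multiple of standard fractional Brownian motion. The sub-fractional and bifractional examples of Chen and Zhou satisfy the stronger bound
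$$|\Psi(u,v)|\le C'_\beta(u\vee v)^{2\beta-2}.\tag{1.2}$$

The moment estimator of $\mu$ is
$$\widehat\mu_T=\frac1T\int_0^TX_t\,dt.$$
Pei (2020) states a limit law for $T^{1-\beta}(\widehat\mu_T-\mu)$ that does not involve $\Psi$. This needs a further hypothesis, since adding $\xi t^\beta$ to $B$, with $\xi$ an independent centered normal variable, changes the limiting variance. The version quoted by Chen and Cheng (2022) assumes self-similarity and $E[G_1^2]=1$.

What, then, does Assumption 1.1 determine? Are the paths those of the fractional model up to a smoother term, and does $\widehat\mu_T$ have any exact asymptotics that are free of $\Psi$?

For particular self-similar noises, decompositions involving $B$ and a smooth process were found by Lei and Nualart (2009) and Harnett and Nualart (2015). Small ball estimates and Chung laws are usually derived from strong local nondeterminism, as in Monrad and Rootzén (1995), Tudor and Xiao (2007) and Tong et al. (2026). We assume neither property.

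The closest general result is that of Junnila et al. (2019). They couple two Gaussian fields by splitting the difference of the covariances into its positive and negative parts. Applied to $\Psi$, their method gives a remainder of Hölder order up to $3/4$. Our first theorem gives the optimal order.

**Theorem 1.2.** Put $\gamma_*=\max(\beta,\frac32-\beta)$.

(i) Under Assumption 1.1, for each $T>0$ there are jointly Gaussian copies of $G$ and $B$ on $[0,T]$ such that $D=G-B$ satisfies
$$\big(E|D_t-D_s|^2\big)^{1/2}\le C\,T^{\beta-\frac12}s^{\beta-1}(t-s)^{\frac32-\beta},\qquad0<s<t\le T.\tag{1.3}$$
Almost surely, $D$ is locally Hölder on $(0,T]$ of every order less than $\gamma_*$.

(ii) For all $\beta$, $C_\beta$ and $C'_\beta>0$, there is a noise satisfying (1.2) with the following property. For every $T$ and every coupling with $B$, Gaussian or not, $G-B$ is almost surely not locally Hölder on $(0,T]$ of any order greater than $\gamma_*$.

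The Hölder statements also hold for the difference of the two solutions of (1.1), which equals $D$ plus a $C^1$ function.

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$, and set
$$\phi_Z(\varepsilon)=-\log P(\|Z\|_\infty\le\varepsilon),\qquad G^{(T)}_t=T^{-\beta}G_{Tt}.$$
Li and Linde (1998) proved that $\kappa=\lim_{\varepsilon\to0}\varepsilon^{1/\beta}\phi_B(\varepsilon)$ exists in $(0,\infty)$.

**Theorem 1.3.** Let Assumption 1.1 hold.

(i) There are positive $c,C,\varepsilon_0$, depending only on $\beta,C_\beta,C'_\beta$, such that
$$c\,\varepsilon^{-\min(1,4-4\beta)/\beta}\le\phi_G(\varepsilon)\le C\varepsilon^{-1/\beta},\qquad\varepsilon\le\varepsilon_0.$$

(ii) If $\beta\le3/4$, then $\varepsilon^{1/\beta}\phi_G(\varepsilon)\to\kappa$. If $\beta<3/4$, the convergence is uniform over all noises with the given constants.

(iii) If $\beta>3/4$ and $C'_\beta>0$, then for every $\tau\in[4-4\beta,1]$ some noise satisfying (1.2) has $\phi_{G^{(T)}}(\varepsilon)=\varepsilon^{-\tau/\beta+o(1)}$, uniformly in $T>0$.

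For the estimator, define
$$L(\theta)=\liminf_{T\to\infty}\frac{(\log\log T)^\theta}{T^\beta}\sup_{0<t\le T}t\,|\widehat\mu_t-\mu|,\qquad\theta>0.$$

**Theorem 1.4.** Under Assumption 1.1, the following hold almost surely.

(i) If $\beta<3/4$, then $L(\beta)\ge\kappa^\beta/k$. Under (1.2), $L(\beta)=\kappa^\beta/k$.

(ii) If $\beta\ge3/4$, then $L(\frac{\beta}{4-4\beta})>0$. Under (1.2), $L(\beta)<\infty$.

(iii) If $\beta>3/4$ and $C'_\beta>0$, then for every $\theta_0\in[\beta,\frac\beta{4-4\beta}]$ some noise satisfying (1.2) has $L(\theta)=0$ for $\theta<\theta_0$ and $L(\theta)=\infty$ for $\theta>\theta_0$.

The upper bounds fail under Assumption 1.1 alone (Remark 4.6). At $\beta=3/4$, the proof of (i) still applies to self-similar noises. For other noises at this index we do not identify the value of $L(3/4)$.

The threshold has a geometric explanation. Assumption 1.1 allows correlations of size $N^{2\beta-2}$ between $N$ wavelet coefficients at one scale. When this is much larger than $N^{-1/2}$, the coefficients can lie in a space of dimension much smaller than $N$.

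Section 2 collects known tools. Section 3 proves Theorem 1.2, and Section 4 proves Theorems 1.3 and 1.4.

## 2 Preliminary

Put $\alpha=2-2\beta\in(0,1)$ and $q(t)=t^{\beta-1}$. Constants $c,C$ may change from line to line. They depend only on $\beta,C_\beta,C'_\beta$ and on fixed auxiliary parameters.

The process $G^{(T)}$ satisfies Assumption 1.1 with the same constants as $G$. Since $t^\beta-s^\beta\le(t-s)^\beta$,
$$E|G_t-G_s|^2\le C|t-s|^{2\beta}.\tag{2.1}$$
By Kolmogorov's criterion, each moment of the $\frac12$-Hölder seminorm of $G$ on a unit interval is bounded, uniformly in the interval and in $G$.

**Gaussian inequalities.** Symmetric convex sets are nonnegatively correlated under a centered Gaussian measure (Royen, 2014). Hence, for jointly Gaussian centered processes,
$$\phi_{Z+Z'}(a+b)\le\phi_Z(a)+\phi_{Z'}(b).\tag{2.2}$$
The use of such an inequality to compare small ball constants is due to Li (1999). Anderson's inequality says that translating a symmetric convex set cannot increase its centered Gaussian measure. Finally, for centered Gaussian vectors $Z,Z'$ with covariances $\Gamma,\Gamma'$ and $F\in C_b^2$, Gaussian interpolation gives
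$$|EF(Z)-EF(Z')|\le\frac12\sum_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|\sup|\partial_i\partial_jF|.\tag{2.3}$$

**The maximum principle.** Let $Uf(t)=C_\beta\int_{\mathbb R}|t-s|^{-\alpha}f(s)\,ds$. This is a Riesz potential of order $1-\alpha$, so it obeys the complete maximum principle (Landkof, 1972, Chapter I).

**Proposition 2.1.** Let $f\ge0$ be square integrable with compact support, let $g\ge0$ be measurable, and let $a\ge0$. If $Uf\le Ug+a$ almost everywhere on $\{f>0\}$, then this inequality holds on $\mathbb R$.

Since $\int_0^\infty(t+y)^{-\alpha}y^{\alpha/2-1}dy=c\,q(t)$, we have $q=Ug_0$ on $(0,\infty)$ for some $g_0\ge0$.

**Wavelet series.** We use the following expansion, obtained by fractional integration and differentiation of the Meyer wavelet (Meyer et al., 1999; Ayache and Taqqu, 2003).

**Proposition 2.2.** There are real Schwartz functions $\Phi,\widetilde\Phi$ with $\int\widetilde\Phi=0$ and
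$$2^j\int\Phi(2^{j'}t-l')\widetilde\Phi(2^jt-l)\,dt=\delta_{jj'}\delta_{ll'}$$
such that, for independent standard normal $\eta_{jl}$, the process
$$S^\eta_t=\sum_{j,l\in\mathbb Z}2^{-j\beta}\eta_{jl}\big(\Phi(2^jt-l)-\Phi(-l)\big),\qquad t\in\mathbb R,\tag{2.4}$$
is a two-sided version of $B$.

We also use (2.4) for dependent centered Gaussian arrays with variances at most $2$. A union bound shows that
$$\eta^*=\sup_{j,l}\frac{|\eta_{jl}|}{\sqrt{\log(3+|j|+|l|)}}$$
has all moments. By the decay of $\Phi$ for $j\ge0$, and of $\Phi'$ for $j<0$, the absolute values of the terms at level $j$ sum to at most
$$C\eta^*(1+|t|)^2\sqrt{1+|j|}\,\min(2^{-j\beta},2^{j(1-\beta)}).\tag{2.5}$$
So $S^\eta$ is continuous with polynomial growth, and Fubini's theorem gives
$$\eta_{jl}=2^{j\beta}\int S^\eta_{2^{-j}(x+l)}\widetilde\Phi(x)\,dx.\tag{2.6}$$

## 3 Pathwise approximation

### 3.1 The coupling

On $L^2(0,1)$, let $K_0$ be the operator with kernel $C_\beta|t-s|^{-\alpha}$, and let $K=K_0+\Psi$. Both are positive. The operator $\Psi$ is Hilbert–Schmidt because $q\in L^2(0,1)$. The operator $K_0$ is compact, and it is injective because
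$$\langle K_0u,u\rangle=c\int|\xi|^{\alpha-1}|\widehat u(\xi)|^2d\xi.\tag{3.1}$$

We need two lemmas.

**Lemma 3.1.** Let $f=\sum_ix_i\mathbf 1_{I_i}$, where the $I_i\subset[0,1]$ are consecutive intervals of length $h$. Then
$$\langle f,u\rangle^2\le Ch^\alpha|x|^2\langle K_0u,u\rangle,\qquad u\in L^2(0,1).$$

*Proof.* On the real line, $\|f(\cdot+y)-f\|_2^2\le4(y\wedge h)|x|^2$ for $y>0$. Therefore
$$\int|\xi|^{1-\alpha}|\widehat f(\xi)|^2d\xi=c\int_0^\infty y^{\alpha-2}\|f(\cdot+y)-f\|_2^2\,dy\le Ch^\alpha|x|^2.$$
Now apply Plancherel's identity, the Cauchy–Schwarz inequality and (3.1). ∎

**Lemma 3.2.** Let $0<s<t\le1$, $h=t-s$, $f=\mathbf 1_{[s,t]}$, and $u=(K_0+\lambda)^{-1}f$ with $\lambda>0$. Then
$$\int_0^1q|u|\le Cq(s)\min(h/\lambda,h^\alpha).$$

*Proof.* Let $p$ be either $1$ or $q$. Suppose $0\le g\le p$, and put $w=(K_0+\lambda)^{-1}g$, so that $K_0w=g-\lambda w$. Almost everywhere on $\{w>0\}$ we have $Uw^+\le Uw^-+p$. Almost everywhere on $\{w<0\}$ we have $Uw^-\le Uw^+$. Proposition 2.1 extends both inequalities to $(0,1)$, so
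$$0\le K_0w\le p.$$

The choice $g=f$, $p=1$ shows that $u\ge0$ on $[s,t]$ and $u\le0$ elsewhere. The choice $g=p=q$ shows that $(K_0+\lambda)^{-1}q\ge0$, and hence $\langle q,u\rangle\ge0$ by symmetry. Thus
$$\int_0^1q|u|=2\int_s^tqu-\langle q,u\rangle\le2q(s)\langle f,u\rangle.$$

Finally, $\langle f,u\rangle=\langle K_0u,u\rangle+\lambda\|u\|_2^2$. Together with $\langle f,u\rangle^2\le h\|u\|_2^2$, this gives $\langle f,u\rangle\le h/\lambda$. Together with Lemma 3.1, it gives $\langle f,u\rangle\le Ch^\alpha$. ∎

For a process $Z$ on $[0,1]$, write
$$V_j(Z)=\sum_{i=1}^{2^j}E\big|Z_{i2^{-j}}-Z_{(i-1)2^{-j}}\big|^2.$$

**Proposition 3.3.** Let $W$ be an isonormal process on $L^2(0,1)$, and take continuous versions of
$$G_t=W(K^{1/2}\mathbf 1_{[0,t]}),\qquad B_t=W(K_0^{1/2}\mathbf 1_{[0,t]}).$$
Then $D=G-B$ satisfies (1.3) with $T=1$. Moreover,
$$\sup_j2^{j\alpha}V_j(D)\le C,\qquad\lim_{j\to\infty}2^{j\alpha}V_j(D)=0.\tag{3.2}$$

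*Proof.* The two processes have the required covariances. Put $\Delta=K^{1/2}-K_0^{1/2}$. The formula $K^{1/2}=\pi^{-1}\int_0^\infty\lambda^{-1/2}K(K+\lambda)^{-1}d\lambda$ and the resolvent identity give
$$\Delta=\frac1\pi\int_0^\infty\lambda^{1/2}(K+\lambda)^{-1}\Psi(K_0+\lambda)^{-1}\,d\lambda.$$
We have $\|(K+\lambda)^{-1}\|\le1/\lambda$ and $\|\Psi u\|_2\le C'_\beta\|q\|_2\int q|u|$. Lemma 3.2 yields
$$\|\Delta\mathbf 1_{[s,t]}\|_2\le Cq(s)\int_0^\infty\lambda^{-1/2}\min(h/\lambda,h^\alpha)\,d\lambda=4Cq(s)h^{(1+\alpha)/2}.$$
This is (1.3), since $(1+\alpha)/2=3/2-\beta$.

Next, let $(e_n)$ be an orthonormal basis with $K_0e_n=\lambda_ne_n$. From $K^{1/2}\Delta+\Delta K_0^{1/2}=\Psi$ we get
$$(K^{1/2}+\lambda_n^{1/2})\Delta e_n=\Psi e_n,$$
so $\lambda_n^{1/2}\|\Delta e_n\|_2\le\|\Psi e_n\|_2$. Thus $A=\Delta K_0^{1/2}$ satisfies $\|A\|_{HS}\le\|\Psi\|_{HS}$.

Let $P_j$ send $x\in\mathbb R^{2^j}$ to the dyadic step function with values $x_i$. Then $\|P_j\|=2^{-j/2}$. Lemma 3.1 gives
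$$\sum_n\lambda_n^{-1}\langle P_jx,e_n\rangle^2\le C2^{-j\alpha}|x|^2,$$
so $P_j=K_0^{1/2}Q_j$ with $\|Q_j\|\le C2^{-j\alpha/2}$. If $\Pi_n$ is the projection onto the span of $e_1,\dots,e_n$, then $\Delta P_j=\Delta\Pi_nP_j+A(I-\Pi_n)Q_j$. Hence
$$V_j(D)^{1/2}=\|\Delta P_j\|_{HS}\le2^{-j/2}\|\Delta\Pi_n\|_{HS}+C2^{-j\alpha/2}\|A(I-\Pi_n)\|_{HS}.$$
Taking $n=0$ proves the first part of (3.2). For the second, multiply by $2^{j\alpha/2}$, let $j\to\infty$, and then let $n\to\infty$. ∎

Theorem 1.2(i) follows by applying the proposition to $G^{(T)}$ and using (2.1) and Kolmogorov's criterion.

### 3.2 The optimal exponent

Both sharpness results use one construction. Let $\Lambda_m=\{2^m,\dots,2^{m+1}-1\}$ for $m\ge1$. Fix $\rho\in[\alpha,1)$, and let $\Sigma_m$ be covariance matrices indexed by $\Lambda_m$ such that
$$\max_{l,l'}|(\Sigma_m-I)_{ll'}|\le m^{-2}2^{-m\rho}.\tag{3.3}$$
For $j\in\mathbb Z$ and $m\ge m_0$, give the block $(\eta_{jl})_{l\in\Lambda_m}$ the law $N(0,\Sigma_m)$. Let the remaining $\eta_{jl}$ be standard normal. Take all blocks and all remaining variables independent.

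**Proposition 3.4.** Given $C'_\beta>0$, the process $G=S^\eta$ satisfies Assumption 1.1 and (1.2) when $m_0$ is large enough. Moreover, $G^{(2)}$ has the law of $G$, and
$$|\Psi(t,s)-\Psi(t,s')|\le C|s-s'|^{\rho-\alpha},\qquad t,s,s'\in[\tfrac12,1].\tag{3.4}$$

*Proof.* The scaling property follows by shifting $j$. Subtracting the covariance of $B$ from that of $G$ leads to
$$\Psi(t,s)=\sum_{j\in\mathbb Z}2^{j\alpha}\sum_{m\ge m_0}\sum_{l,l'\in\Lambda_m}(\Sigma_m-I)_{ll'}\Phi'(2^jt-l)\Phi'(2^js-l').$$
For $t>0$ and $0<a<1$ we have
$$\sum_{l\in\Lambda_m}|\Phi'(2^jt-l)|\le C\min(1,2^{m-j}/t),\qquad\sum_j2^{ja}\min(1,2^{m-j}/t)\le C_a(2^m/t)^a.$$
Bound the sum over $l'$ by a constant and take $a=\alpha$. The series for $\Psi$ is then absolutely bounded by $Ct^{-\alpha}\sum_{m\ge m_0}m^{-2}$, with $C$ independent of $m_0$. This justifies termwise integration. By symmetry it proves (1.2) for large $m_0$.

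For (3.4), use instead
$$\sum_{l'}|\Phi'(2^js-l')-\Phi'(2^js'-l')|\le C(2^j|s-s'|)^{\rho-\alpha}$$
and take $a=\rho$. ∎

*Proof of Theorem 1.2(ii).* Take $\rho=\alpha$ and
$$\Sigma_m=I+a_mH_m,\qquad a_m=m^{-2}2^{-m(\gamma_*-\beta)},\qquad H_m=2^{-m/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes m}.$$
The matrix $H_m$ has eigenvalues $\pm1$, each with multiplicity $2^{m-1}$, so $\Sigma_m\ge0$. Since $\gamma_*-\beta=(\alpha-\frac12)^+$, condition (3.3) holds.

Consider any coupling of this $G$ with $B$ on $[0,T]$. Using regular conditional distributions, enlarge the probability space so that $G=S^\eta$ and $B=S^\xi$ on $[0,T]$, where $\xi$ is an independent standard normal array. No condition is imposed on the joint law of $\eta$ and $\xi$.

Fix an integer $n$ with $2^{2-n}\le T$. Let $y_m$ and $x_m$ be the blocks of $\eta$ and $\xi$ with $j=m+n$ and $l\in\Lambda_m$.

A standard normal vector $\zeta\in\mathbb R^N$ satisfies $E(|\zeta|-\sqrt N)^2\le2$. By Chebyshev's inequality and the Borel–Cantelli lemma, the projections of $y_m$ and $x_m$ onto the negative eigenspace of $H_m$ almost surely have lengths
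$$2^{(m-1)/2}\sqrt{1-a_m}+O(m)\qquad\text{and}\qquad2^{(m-1)/2}+O(m).$$
Because $\gamma_*-\beta<1/2$, it follows that almost surely
$$|y_m-x_m|\ge c\,2^{m/2}a_m\quad\text{for all large }m.\tag{3.5}$$

Suppose a path of $D=S^\eta-S^\xi$ is $\gamma$-Hölder on $[2^{-n-1},2^{2-n}]$. By (2.6) and $\int\widetilde\Phi=0$,
$$\eta_{jl}-\xi_{jl}=2^{j\beta}\int\big(D_{2^{-j}(x+l)}-D_{2^{-j}l}\big)\widetilde\Phi(x)\,dx=O(2^{-m(\gamma-\beta)}),$$
uniformly in $l\in\Lambda_m$. Here the Hölder bound handles $|x|\le2^{m-1}$. The polynomial growth of $D$ and the rapid decay of $\widetilde\Phi$ handle the rest. Thus $|y_m-x_m|=O(2^{m/2}2^{-m(\gamma-\beta)})$, and (3.5) forces $\gamma\le\gamma_*$. ∎

## 4 Asymptotic behaviors

### 4.1 The small ball probability

The first lemma is a dyadic argument in the style of Stolz (1996). The second uses the quadratic form method of Kuelbs et al. (1995).

**Lemma 4.1.** Let $Z$ be a continuous centered Gaussian process with $Z_0=0$, and let $\gamma>1/2$. Suppose $b_j=2^{j(2\gamma-1)}V_j(Z)\le b$ for all $j$. Then $\phi_Z(\varepsilon)\le C_{\gamma,b}\,\varepsilon^{-1/\gamma}$ for $\varepsilon\le1$. If also $b_j\to0$, then $\phi_Z(\varepsilon)=o(\varepsilon^{-1/\gamma})$.

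*Proof.* Choose $J$ with $2^{-(J+1)\gamma}<\varepsilon\le2^{-J\gamma}$, and fix $0<a<\gamma-\frac12$. Put $\varepsilon_j=c_a\varepsilon2^{-a|j-J|}$, with $c_a$ so small that $\sum_j\varepsilon_j\le\varepsilon$. If for every $j\ge0$ all dyadic increments at level $j$ are at most $\varepsilon_j$ in absolute value, then $\|Z\|_\infty\le\varepsilon$.

We have $-\log P(|N(0,\sigma^2)|\le x)\le C\log(1+\sigma^2/x^2)$. The correlation inequality and the concavity of the logarithm therefore give
$$\phi_Z(\varepsilon)\le C\sum_{j\ge0}2^j\log\Big(1+\frac{V_j(Z)}{2^j\varepsilon_j^2}\Big)\le C2^J\sum_{n\ge-J}2^n\log\big(1+Cb_{J+n}2^{2a|n|-2\gamma n}\big).$$
With $b$ in place of $b_{J+n}$, the last series converges over $n\in\mathbb Z$. This proves the bound, and dominated convergence proves the second claim. ∎

**Lemma 4.2.** If Assumption 1.1 and (3.4) hold for some $\rho\ge\alpha$, then $\phi_G(\varepsilon)\ge c\,\varepsilon^{-\min(1,2\rho)/\beta}$ for small $\varepsilon$.

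*Proof.* Put $h=1/(4N)$ and $t_i=\frac12+2ih$ for $0\le i<N$. Let $\Gamma$ be the covariance matrix of
$$\zeta_i=h^{-\beta}(G_{t_i+2h}-2G_{t_i+h}+G_{t_i}).$$
The contribution of the fractional kernel has a fixed positive diagonal and entries $O((1+|i-i'|)^{2\beta-4})$. By (3.4), the contribution of $\Psi$ to each entry is $O(h^{-2\beta}h^2h^{\rho-\alpha})=O(h^\rho)$. Hence, for large $N$,
$$\operatorname{tr}\Gamma\ge c_0N,\qquad\|\Gamma\|_{HS}^2\le C(N+N^{2-2\rho}).$$

For $x>0$,
$$Ee^{-x|\zeta|^2}=\det(I+2x\Gamma)^{-1/2}\le\exp(-x\operatorname{tr}\Gamma+x^2\|\Gamma\|_{HS}^2).$$
Markov's inequality, optimized in $x$, gives
$$P\big(|\zeta|^2\le\tfrac12\operatorname{tr}\Gamma\big)\le\exp\Big(-\frac{(\operatorname{tr}\Gamma)^2}{16\|\Gamma\|_{HS}^2}\Big)\le\exp(-cN^{\min(1,2\rho)}).$$
On $\{\|G\|_\infty\le\varepsilon\}$ we have $|\zeta|^2\le16N\varepsilon^2(4N)^{2\beta}$. This is at most $c_0N/2$ for $N=\lfloor c_1\varepsilon^{-1/\beta}\rfloor$ with $c_1$ small. ∎

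*Proof of Theorem 1.3(i) and (ii).* The upper bound in (i) follows from (2.1) and Lemma 4.1 with $\gamma=\beta$. For $\rho=\alpha$, condition (3.4) holds because $\Psi$ is bounded on $[\frac12,1]^2$. Lemma 4.2 then gives the lower bound.

For (ii), use the coupling of Proposition 3.3. By (3.2), Lemma 4.1 applies to $D$ with $\gamma=3/2-\beta$. Thus $\varepsilon^{1/\beta}\phi_D(\varepsilon)\to0$ when $\beta\le3/4$, uniformly in $G$ when $\beta<3/4$. For $0<a<1$, (2.2) gives
$$\phi_B((1+a)\varepsilon)-\phi_D(a\varepsilon)\le\phi_G(\varepsilon)\le\phi_B((1-a)\varepsilon)+\phi_D(a\varepsilon).$$
Multiply by $\varepsilon^{1/\beta}$, let $\varepsilon\to0$, and then let $a\to0$. ∎

The next proposition proves part (iii). It uses the standard random construction of almost orthogonal vectors.

**Proposition 4.3.** Let $\beta>3/4$ and $\tau\in[2\alpha,1]$. In Proposition 3.4, with $\rho=\tau/2$, the matrices can be chosen so that $\phi_{G^{(T)}}(\varepsilon)=\varepsilon^{-\tau/\beta+o(1)}$ uniformly in $T$.

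*Proof.* Put $r_m=\lceil4m^52^{m\tau}\rceil$, and draw $2^m$ independent uniform vectors from $\{\pm r_m^{-1/2}\}^{r_m}$. By Hoeffding's inequality, the inner product of a given pair exceeds $m^{-2}2^{-m\tau/2}$ in absolute value with probability at most $2e^{-2m}$. Since $4^me^{-2m}<1$, some realization has a Gram matrix $\Sigma_m$ satisfying (3.3). Its rank is at most $r_m$. For the resulting noise, Lemma 4.2 gives $\phi_G(\varepsilon)\ge c\varepsilon^{-\tau/\beta}$.

For the reverse bound, write $G=G'+G''$, where $G'$ contains the terms of (2.4) with
$$-\frac J{1-\beta}\le j\le J,\qquad-2^{J\tau}\le l<2^{J+1}.$$
By (2.5), the omitted levels contribute at most $C\eta^*\sqrt J\,2^{-J\beta}$ on $[0,1]$. At a retained level, an omitted $l$ satisfies $|l|\ge2^{J\tau}$ and $|2^jt-l|\ge|l|/2$ for $t\in[0,1]$. By the rapid decay of $\Phi$, all these terms together contribute at most $C\eta^*2^{-J}$. Hence
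$$E\|G''\|_\infty\le C\sqrt J\,2^{-J\beta}.$$
Take the least $J\ge1$ for which this bound is at most $\varepsilon/4$. Then $2^J=\varepsilon^{-1/\beta+o(1)}$ and $\phi_{G''}(\varepsilon/2)\le\log2$.

The process $G'$ lies in a deterministic space of dimension
$$d\le CJ\Big(2^{J\tau}+2^{m_0}+\sum_{m\le J}r_m\Big)\le CJ^62^{J\tau}.$$
By (2.5), $E\|G'\|_\infty\le C_1$ with $C_1$ independent of $J$. The ball of radius $2C_1$ in this space has probability at least $1/2$. It is covered by at most $(1+8C_1/\varepsilon)^d$ balls of radius $\varepsilon/2$. Anderson's inequality gives
$$\phi_{G'}(\varepsilon/2)\le\log2+d\log(1+8C_1/\varepsilon).$$
By (2.2), $\phi_G(\varepsilon)\le\varepsilon^{-\tau/\beta+o(1)}$.

Finally, $G^{(2T)}$ and $G^{(T)}$ have the same law, and for $1\le T\le2$,
$$2^{-\beta}\|G\|_\infty\le\|G^{(T)}\|_\infty\le2^\beta\|G^{(2)}\|_\infty.$$
This gives the uniformity in $T$. ∎

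### 4.2 The moment estimator

**Lemma 4.4.** Almost surely, $L(\theta)=k^{-1}\liminf_{T\to\infty}(\log\log T)^\theta\|G^{(T)}\|_\infty$.

*Proof.* Integrating and solving (1.1) gives
$$kt(\widehat\mu_t-\mu)=G_t-X_t,$$
$$X_t=\mu(1-e^{-kt})+e^{-kt}G_t+k\int_0^te^{-k(t-s)}(G_t-G_s)\,ds.$$
The oscillation $\omega_n$ of $G$ on $[n,n+1]$ has bounded moments of every order, so $\omega_n=O(n^{1/4})$ almost surely. For $s\le t\le T$ we have $|G_t-G_s|\le(t-s+2)\max_{n\le T}\omega_n$. Thus $\sup_{t\le T}|X_t|=O(T^{1/4})$, which does not affect $L(\theta)$. ∎

**Proposition 4.5.** Let $b,\theta,\varepsilon_0>0$.

(a) If $\phi_{G^{(T)}}(\varepsilon)\ge b\varepsilon^{-1/\theta}$ for all $T$ and all $\varepsilon\le\varepsilon_0$, then $L(\theta)\ge b^\theta/k$ almost surely.

(b) If (1.2) holds and $\phi_{G^{(T)}}(\varepsilon)\le b\varepsilon^{-1/\theta}$ for all $T$ and all $\varepsilon\le\varepsilon_0$, then $L(\theta)\le b^\theta/k$ almost surely.

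*Proof.* (a) Let $T_n=a^n$ with $a>1$, and let $0<x<b^\theta$. For large $n$,
$$P\big(\|G^{(T_n)}\|_\infty\le x(\log n)^{-\theta}\big)\le n^{-bx^{-1/\theta}},$$
which is summable. For $T\in[T_n,T_{n+1}]$ we have $\|G^{(T)}\|_\infty\ge a^{-\beta}\|G^{(T_n)}\|_\infty$ and $\log\log T\sim\log n$. Apply the Borel–Cantelli lemma and Lemma 4.4, then let $a\downarrow1$ and $x\uparrow b^\theta$.

(b) Fix $a>0$, and put
$$T_n=e^{n^{1+a}},\qquad\varepsilon_n=(b/\log n)^\theta,\qquad Z_{n,i}=G^{(T_n)}_{i/n}\quad(1\le i\le n).$$
Under (1.2), the covariance density is bounded in absolute value by $C|u-v|^{-\alpha}$. So for $n<m$,
$$|E Z_{n,i}Z_{m,i'}|\le C(T_n/T_m)^{1-\beta}\le Ce^{-(1-\beta)m^a}.$$

Choose a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-1-a,1+a]}$, and set $F_n=1-\prod_i\chi(Z_{n,i}/\varepsilon_n)$. The hypothesis gives $EF_n\le1-1/n$ for large $n$. Use (2.3) to compare the vectors $(Z_{n,i})_i$ with copies that are independent for different $n$. For large $N$ this gives
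$$E\prod_{n=N}^{N'}F_n\le\prod_{n=N}^{N'}\Big(1-\frac1n\Big)+C\sum_{m>N}m^3\varepsilon_m^{-2}e^{-(1-\beta)m^a}.$$
Let $N'\to\infty$ and then $N\to\infty$. The event that $F_n=1$ for all large $n$ therefore has probability zero. Hence $\max_i|Z_{n,i}|\le(1+a)\varepsilon_n$ infinitely often.

The $\frac12$-Hölder seminorms of $G^{(T_n)}$ on $[0,1]$ have bounded moments, so they are $O(n^{1/4})$ almost surely. Thus
$$\|G^{(T_n)}\|_\infty\le\max_i|Z_{n,i}|+O(n^{-1/4}).$$
Since $\log\log T_n=(1+a)\log n$, we get $kL(\theta)\le(1+a)^{1+\theta}b^\theta$. Let $a\downarrow0$. ∎

*Proof of Theorem 1.4.* All the processes $G^{(T)}$ satisfy Assumption 1.1 with the same constants, so we may combine Theorem 1.3 with Proposition 4.5.

For (i), use Theorem 1.3(ii) with $\theta=\beta$, and let $b\to\kappa$ from either side. Part (ii) follows from the two bounds in Theorem 1.3(i).

For (iii), take the noise of Theorem 1.3(iii) with $\tau=\beta/\theta_0$. If $\theta>\theta_0$, Proposition 4.5(a) applies for every $b>0$. If $\theta<\theta_0$, Proposition 4.5(b) applies for every $b>0$. ∎

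**Remark 4.6.** Condition (1.2) cannot simply be dropped from the upper bounds. Take a smooth $\varphi$ supported in $(\frac23,\frac43)$ with $\varphi(1)=1$, and put $\varphi_n(t)=2^{n\beta}\varphi(2^{-n}t)$. With $\xi$ standard normal and independent of $B$, let
$$G=B+\sum_{n\ge0}\zeta_n\varphi_n,\qquad\zeta_n=\xi-2^{-n\beta}B_{2^n}.$$
The supports are disjoint, $|\varphi_n'|\le Cq$, and the $\zeta_n$ have bounded variances. Also,
$$|\partial_sE[\zeta_nB_s]|=C_\beta2^{-n\beta}\int_0^{2^n}|s-u|^{-\alpha}du\le Cq(s).$$
So Assumption 1.1 holds for some $C'_\beta$. But $G_{2^n}=2^{n\beta}\xi$, and hence $L(\theta)=\infty$ almost surely for every $\theta>0$.
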